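# State Estimators of Finite Order for Stationary Random Fields given Poisson Samples

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A centered stationary random field on $\mathbb R^d$, with known spectral density comparable to the Matérn density of smoothness $s>0$, is observed at the points of an independent Poisson process of known intensity $\nu$. A linear state estimator has order $k$ if it is a sum of terms each involving at most $k$ observations. Karr's estimators have order one, while kriging places no limit on the order. We determine the least order that attains the mean squared error rate $\nu^{-2s/d}$ of kriging as $\nu\to\infty$. It is $\binom{\lfloor s\rfloor+d}{d}+1$ when $d\ge2$, but $\lfloor s\rfloor+\lfloor 2s\rfloor+2$ when $d=1$. On the line, for $s=\frac12,\frac32,\dots$, one order less costs exactly a factor $\log\nu$. For the Matérn density itself, a fixed order comes asymptotically within any prescribed percentage of the kriging error.

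KEY WORDS AND PHRASES: random field, Poisson samples, state estimation, kriging, U-statistic, chaos expansion

AMS SUBJECT CLASSIFICATIONS: 60G55, 60G60, 62M20, 41A25

## 1. Introduction

This paper asks how many Poisson samples of a random field must be allowed to interact if the field is to be reconstructed at the best possible rate. The number turns out to be finite. We compute it for every smoothness and dimension, and find that the line obeys a different law from all other dimensions.

The setting is that of Karr (1985, Section 5). Let $Y$ be a real, measurable, $L^2$-stationary random field on $\mathbb R^d$ with mean zero and covariance function $R(x)=\int e^{\mathrm i\xi\cdot x}f(\xi)\,d\xi$. We assume throughout that for some $s>0$,

$$f(\xi)\asymp(1+|\xi|^2)^{-\sigma},\qquad \sigma=s+d/2. \tag{1.1}$$

Let $N$ be a Poisson process of intensity $\nu$, independent of $Y$ and regarded as a set. A *state estimator of order $k$* for $Y(0)$ is a sum

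$$\hat Y=\sum_{A\subset N,\ 1\le |A|\le k}U_A,\qquad U_A=\sum_{a\in A}h(A,a)Y(a). \tag{1.2}$$

Here $h$ is deterministic and measurable, may depend on $\nu$ and $f$, vanishes unless $A$ lies in some compact set, and satisfies $\sup_A\mathbb E U_A^2<\infty$. Let $e_k(\nu)$ be the infimum of $\mathbb E(\hat Y-Y(0))^2$ over these estimators.

For Gaussian $Y$ nothing is gained by letting $U_A$ be a nonlinear function of $(Y(a))_{a\in A}$, because projection on the first Wiener chaos restores the form (1.2) without increasing the error. In that case our results concern all U-statistics of the marked point process of observations.

Karr solved the problem for $k=1$, and his solution gives $e_1(\nu)\asymp\nu^{-2s/(2s+d)}$. Kriging, whose weights depend on all of $N$, has the smaller error $e_\infty(\nu)\asymp\nu^{-2s/d}$. We prove that $e_k(\nu)\asymp e_\infty(\nu)$ as $\nu\to\infty$ if and only if $k\ge k^*$, where

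$$k^*=\begin{cases}\lfloor s\rfloor+\lfloor 2s\rfloor+2,& d=1,\\[3pt] \dbinom{\lfloor s\rfloor+d}{d}+1,& d\ge2.\end{cases} \tag{1.3}$$

For the exponential covariance ($s=\frac12$), pairs therefore suffice in the plane, while triples are needed on the line. For $s=\frac32$ the critical orders in dimensions one, two and three are $6$, $4$ and $5$.

Apart from Karr's paper, the closest earlier work is the multilevel Monte Carlo approximation of Wasilkowski/Woźniakowski (2007) and Krieg (2019). There a first-order estimator is applied repeatedly to its own residual, so that $k$ levels have order $k$. Their error recursion (Krieg, 2019, Lemma 1) leads to the exponent $\theta+\dots+\theta^k$, where $\theta=2s/(2s+d)$. This is less than $2s/d$ for every $k$, and their number of levels grows with the sample size.

For kriging see Stein (1999), and for the optimality of random points when the algorithm is unrestricted see Krieg/Sonnleitner (2024). U-statistics of higher order are used for bias reduction by Robins et al. (2008). Bounds on the degree of an estimator are studied in high-dimensional problems by Schramm/Wein (2022), and through dual certificates by Sohn/Wein (2025). We also borrow the idea of increments that annihilate polynomials (Matheron, 1973) and that of a flow to infinity with finite energy (Lyons, 1983). We know of no published determination of the critical order.

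Section 2 converts the problem into an inequality for families of functions indexed by finite sets. Section 3 contains a lower bound valid in all dimensions. Sections 4 and 5 prove (1.3) for $d=1$ and $d\ge2$, respectively, and give the order of $e_k$ for every $k$ when $s<1$. Section 6 treats efficiency for the Matérn density. For $s\ge1$ the exact exponents below the critical order are in general left open.

## 2. Duality

Put $p=\lfloor s\rfloor$. Let $\mathcal P_p$ be the space of polynomials of degree at most $p$, and let $D=\binom{p+d}{d}$ be its dimension. Monomials are listed by nondecreasing degree, and balls are centered at the origin. Positive constants $c,C$ depend only on $s,d,k$, the constants in (1.1), and auxiliary choices that are fixed once.

Write $g(x)=\int e^{\mathrm i\xi\cdot x}\hat g(\xi)\,d\xi$. On the real Sobolev space $H$ of order $\sigma$ define

$$\|g\|_L^2=\int(L^{-2}+|\xi|^2)^\sigma|\hat g|^2\,d\xi,\qquad [g]^2=\int|\xi|^{2\sigma}|\hat g|^2\,d\xi . \tag{2.1}$$

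A change of variables and the Cauchy–Schwarz inequality give

$$\|g(\cdot/r)\|_L=r^{-s}\|g\|_{L/r},\qquad [g(\cdot/r)]=r^{-s}[g],\qquad |g(x)|\le CL^s\|g\|_L. \tag{2.2}$$

Functions of $j$-point sets are identified with symmetric functions on $(\mathbb R^d)^j$, and $dA$ denotes Lebesgue measure there. A *$k$-family* is a collection $\phi=(\phi_A)_{|A|\le k}$ of elements of $H$, square integrable on each level $|A|=j$, such that almost everywhere

$$\phi_{A\cup a}(a)=\phi_A(a),\qquad |A|<k. \tag{2.3}$$

For disjoint $A,B$ with $|A|+|B|\le k$ put

$$\Delta_A\phi_B=\sum_{J\subset A}(-1)^{|J|}\phi_{B\cup J}. \tag{2.4}$$

Pairing $J$ with $J\cup a$ shows that *$\Delta_A\phi_B$ vanishes on $A$*. Conversely, if every $\Delta_A\phi_\emptyset$ vanishes on $A$, then (2.3) follows by induction on $|A|$.

Define
$$\mathcal E_L(\phi)=\sum_{j=0}^k\frac1{j!}\int_{|A|=j}\|\phi_A\|_L^2\,dA,\qquad M_k(L)=\sup_{\phi\ne0}\frac{\phi_\emptyset(0)^2}{\mathcal E_L(\phi)} .$$
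Define $\mathcal E(\phi)$ and $M_k$ in the same way with $[\cdot]$ in place of $\|\cdot\|_L$. By dominated convergence, $M_k(L)\uparrow M_k$ as $L\to\infty$. For $N$ of unit intensity let
$$\kappa_L=\sup\{g(0)^2:\ g|_N=0,\ \|g\|_L\le1\}.$$

**(2.5) PROPOSITION.** *Let $L=\nu^{1/d}\ge1$. Then $\nu^{2s/d}e_k(\nu)\asymp M_k(L)$ and $\nu^{2s/d}e_\infty(\nu)\asymp\mathbb E\kappa_L$. Both relations are equalities if $f=(1+|\xi|^2)^{-\sigma}$.*

PROOF. The error of a linear estimator is the integral of $f$ against a nonnegative function, so it suffices to prove the equalities. Replace $Y$ by $L^sY(\cdot/L)$ and $N$ by $LN$. The intensity becomes one, and the reproducing kernel Hilbert space of the field becomes $(H,\|\cdot\|_L)$. Identify $Y(x)$ with the element of $H$ representing evaluation at $x$. The assertion about $e_\infty$ is then the dual formula for the distance to a subspace.

An estimator is now an element of $L^2(\mathbb P;H)$ depending only on $N$. For any such element $\Phi$ define the kernels
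$$\phi_A=\mathbb E\sum_{J\subset A}(-1)^{|J|}\Phi(N\cup J).$$
The chaos expansion (Last/Penrose, 2017, Chapter 18), applied to coordinates in $H$, states that $\mathbb E\|\Phi\|_L^2=\sum_{j\ge0}\frac1{j!}\int\|\phi_A\|_L^2\,dA$. It also states that every sequence of kernels for which this sum is finite arises from some $\Phi$.

Inversion gives $\mathbb E\Phi(N\cup A)=\Delta_A\phi_\emptyset$. By the multivariate Mecke formula,
$$\mathbb E\langle\hat Y,\Phi\rangle=\sum_{j=1}^k\frac1{j!}\int_{|A|=j}\sum_{a\in A}h(A,a)\,\Delta_A\phi_\emptyset(a)\,dA .$$
Thus $\Phi$ is orthogonal to all estimators of order $k$ exactly when its kernels up to level $k$ form a $k$-family. Both $Y(0)$ and the estimators have zero kernels above level $k$, and $\mathbb E\langle Y(0),\Phi\rangle=\phi_\emptyset(0)$. The same distance formula completes the proof. □

Since $N$ misses the unit ball with positive probability, $\mathbb E\kappa_L\ge\mathbb E\kappa_1>0$. Hence $e_k\ge e_\infty\ge c\nu^{-2s/d}$. It follows that $e_k\asymp e_\infty\asymp\nu^{-2s/d}$ if $M_k<\infty$, and that $\nu^{2s/d}e_k\to\infty$ otherwise.

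For $k=1$ the same duality can be evaluated without rescaling. Given $\phi_\emptyset$, the least squared reproducing kernel norm of $\phi_{\{a\}}$ is $\phi_\emptyset(a)^2/R(0)$. We recover Karr's solution in the form

$$e_1(\nu)=\int\frac{f(\xi)\,d\xi}{1+(2\pi)^d\nu f(\xi)/R(0)}\asymp\nu^{-2s/(2s+d)} . \tag{2.6}$$

We next record three tools. Define $T:H\to\mathcal P_p$ by
$$Tg(x)=\int_{|\xi|\le1}\hat g(\xi)\sum_{j\le p}\frac{(\mathrm i\xi\cdot x)^j}{j!}\,d\xi .$$
The coefficients of $Tg$ are bounded by $C\|g\|_1$.

**(2.7) LEMMA.** *Let $s-p<\alpha<1$; if $s$ is not an integer, $\alpha=s-p$ is also allowed. Then $|g(x)-Tg(x)|\le C[g](1+|x|)^{p+\alpha}$.*

PROOF. Frequencies $|\xi|>1$ contribute at most $C[g]$. For $|\xi|\le1$ the Taylor remainder of the exponential is at most $C\min(u^p,u^{p+1})$, where $u=|\xi||x|$. The integral of its square against $|\xi|^{-2\sigma}$ over $|\xi|\le1$ is at most $C|x|^{2p+2\alpha}$. Apply Cauchy–Schwarz. □

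Fix integers $m\ge1$ and $q\ge0$ with $m+q\le k$. For a set $X$ of $k$ points, let $F_X(j)$ be the average of $\phi_A(0)$ over its $j$-point subsets. Let $\Pi(X)$ be the value at $0$ of the polynomial of degree less than $q$ that agrees with $F_X$ at $m,\dots,m+q-1$. If $q=0$, put $\Pi(X)=0$.

**(2.8) LEMMA.** *Let $X,X'$ be disjoint sets of $k$ points, and let $A,B$ range over disjoint subsets of $X\cup X'$. Then*
$$|\Pi(X)-\Pi(X')|\le C\max_{|A|=q,\ |B|=m}|\Delta_A\phi_B(0)|,$$
$$|\phi_\emptyset(0)-\Pi(X)|\le C\max_{|A|=q,\ |B|<m}|\Delta_A\phi_B(0)| .$$

PROOF. The case $q=0$ is trivial. Let $F(i,j)$ be the average of $\phi_A(0)$ over sets with $i$ points in $X$ and $j$ in $X'$. Up to sign, each forward difference of $F$ of total order $q$ based at $(i,j)$ is an average of terms $\Delta_A\phi_B(0)$ with $|A|=q$ and $|B|=i+j$. By finite-dimensional linear algebra, it suffices to show that each left side vanishes when the corresponding differences do. For the second inequality this is clear, since $F(\cdot,0)$ is then a polynomial of degree less than $q$ on $\{0,\dots,m+q-1\}$.

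For the first, let $i+j=m$. By Newton's formula, $F$ agrees with a polynomial of degree less than $q$ on the triangle $\{(i+a,j+b):a,b\ge0,\ a+b\le q\}$. The triangles based at $(i,j)$ and $(i+1,j-1)$ share the triangle of side $q-1$ based at $(i+1,j)$, which determines such a polynomial. All these polynomials therefore coincide, and their value at $(0,0)$ equals both $\Pi(X)$ and $\Pi(X')$. □

Finally, let $u$ be uniformly distributed on a convex body. If a polynomial $V$ of degree at most $n$ has a coefficient of modulus at least one, then

$$\mathbb P\{|V(u)|<\theta\}\le C\theta^{1/n}, \tag{2.9}$$

where $C$ depends only on $n$ and the body (Carbery/Wright, 2001).

## 3. A lower bound in every dimension

Fix a smooth function $\chi$, equal to one on the unit ball and supported in the ball of radius two. Put $\chi_n=\chi(\cdot/n)$.

**(3.1) LEMMA.** *Given $\rho,\varepsilon>0$, some convex combination $\chi'$ of the $\chi_n$, $n\ge\rho$, satisfies $[P\chi']<\varepsilon$ for every monomial $P\in\mathcal P_p$. Moreover, $[P\chi_n]\le Cn^{p-s}$ for $n\ge1$.*

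PROOF. If $P$ has degree $j$, then $P\chi_n=n^j(P\chi)(\cdot/n)$, so $[P\chi_n]=n^{j-s}[P\chi]$. If $j=s$, this bounded sequence tends weakly to zero for the inner product of $[\cdot]$, because its weighted Fourier mass concentrates at the origin. Apply Mazur's lemma to the vector of all the $P\chi_n$. □

**(3.2) PROPOSITION.** *If $k\le D$, then $M_k=\infty$. If in addition $s$ is not an integer, then $M_k(L)\ge cL^c$.*

PROOF. Given $0<\varepsilon<\frac12$, we build a family level by level, spending energy at most $2\varepsilon$ on each. By Lemma (3.1), choose a compactly supported $\phi_\emptyset$ with $\phi_\emptyset(0)=1$ and $[\phi_\emptyset]^2\le\varepsilon$.

Suppose the levels below $j$ have been built, and that there is a ball $U$ of radius $\rho\ge2$ with the following properties. Each $\phi_B$ is supported in $U$, satisfies $\|\phi_B\|_1\le\rho$, and is zero unless $B\subset U$. For $|A|=j$ let $V(A)$ be the determinant of the first $j$ monomials at the points of $A$. There are three cases.

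If $A\not\subset U$, put $\phi_A=0$. Then (2.3) holds, because $\phi_{A\setminus a}(a)=0$ for every $a\in A$.

If $A\subset U$ and $|V(A)|<\theta$, define $\phi_A$ by the equation $\Delta_A\phi_\emptyset=0$. Then (2.3) holds and $\|\phi_A\|_1\le2^j\rho$. By (2.9) these sets have measure at most $C\rho^{jd}\theta^c$, so for small $\theta$ they contribute at most $\varepsilon$.

For the remaining $A$, let $P_A$ be the combination of the first $j$ monomials with $P_A(a)=\phi_{A\setminus a}(a)$ for $a\in A$. It belongs to $\mathcal P_p$ because $j\le D$, and its coefficients are at most $C\rho^C/\theta$. Put $\phi_A=P_A\chi'$, choosing $\chi'$ by Lemma (3.1) so that it equals one on $U$ and these sets contribute at most $\varepsilon$.

The inductive hypothesis now holds with a larger $\rho$. In the end $\mathcal E(\phi)\le C\varepsilon$, so $M_k=\infty$.

If $s$ is not an integer, we may take $\chi'=\chi_n$. At each step $1/\theta$, $n$ and the new radius are then bounded by $C(\rho/\varepsilon)^C$. Hence
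$$\mathcal E_L(\phi)\le C\mathcal E(\phi)+CL^{-2\sigma}\mathcal E_1(\phi)\le C\varepsilon+CL^{-2\sigma}\varepsilon^{-C}.$$
Take $\varepsilon$ to be a small negative power of $L$. □

## 4. State estimation on the line

On the line there is a second obstruction, which arises because the linear polynomial $1+\mathrm ix$ has a square integrable reciprocal.

**(4.1) THEOREM.** *Assume (1.1) with $d=1$, and let $k^*=p+\lfloor2s\rfloor+2$. As $\nu\to\infty$:*

*a) If $k\ge k^*$, then $e_k(\nu)\asymp\nu^{-2s}$. If $k<k^*$, then $\nu^{2s}e_k(\nu)\to\infty$.*

*b) If $s=p+\frac12$, then $e_{k^*-1}(\nu)\asymp\nu^{-2s}\log\nu$.*

*c) In all other cases with $k<k^*$ and $s$ not an integer, $\nu^{2s}e_k(\nu)\ge c\nu^c$.*

*d) If $\frac12<s<1$, then $e_2(\nu)\asymp\nu^{-4s/(2s+1)}$.*

PROOF. Here $D=p+1$ and $L=\nu$. By Proposition (3.2) we may suppose that $k=p+1+m$ with $m\ge1$. Then $k\ge k^*$ means $m>2s$.

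*Upper bounds.* Take $q=p+1$ in Lemma (2.8). For $t\ge0$ divide $[2^t,2^{t+1}]$ into $2k$ equal intervals. Let $X_t$ consist of independent uniform points, one from each odd-numbered interval.

If $A\subset X_t\cup X_{t+1}$ has $p+1$ points, they are separated by at least $2^t/2k$. For $g$ vanishing on $A$, Lemma (2.7) and Lagrange interpolation of $Tg$ therefore give $|g(0)|\le C2^{t(p+\alpha)}[g]$. We apply this to $g=\Delta_A\phi_B$.

Put $\beta_t^2=\sum_{j=1}^k\int_{[2^t,2^{t+2}]^j}[\phi_A]^2\,dA$, so that $\sum_t\beta_t^2\le C\mathcal E(\phi)$. Any $j$ of the points of $X_t\cup X_{t+1}$ have joint density at most $C2^{-tj}$. Taking expectations in Lemma (2.8) and telescoping, we obtain

$$|\phi_\emptyset(0)|\le C\mathcal E(\phi)^{1/2}+C\sum_{t<n}2^{t(p+\alpha-m/2)}\beta_t+\mathbb E|\Pi(X_n)|. \tag{4.2}$$

By (2.2), the last term is at most $CL^s2^{-nm/2}\mathcal E_L(\phi)^{1/2}$.

If $m>2s$, choose $\alpha$ with $p+\alpha<m/2$ and let $n\to\infty$. This gives $M_k<\infty$.

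In case b), $m=2s$. Take $\alpha=\frac12$ and $2^n\asymp L$. Then Cauchy–Schwarz gives $M_k(L)\le C\log L$.

In case d), $m=q=1$, and $\Pi(X_n)$ is an average of values $\phi_{\{a\}}(0)$. For almost every $a$ the collection $(\phi_{a\cup J})_{|J|\le1}$ is a $1$-family. Hence $\mathbb E\,\Pi(X_n)^2\le C2^{-n}M_1(L)\mathcal E_L(\phi)$. Take $\alpha=s$ and $2^n\asymp L^{2s/(2s+1)}$, so that $M_1(L)\asymp2^{2ns}$ by (2.6). Then (4.2) yields $M_2(L)\le CL^{2s(2s-1)/(2s+1)}$, which is the required bound.

*Lower bounds.* We may use complex families, since taking real parts preserves (2.3) and does not increase energy. For $1\le r\le L$ put

$$u^r_A(z)=(1+\mathrm iz/r)^{|A|-m-1}\prod_{a\in A}(1+\mathrm ia/r)^{-1}. \tag{4.3}$$

These functions satisfy (2.3), and $u^r_\emptyset(0)=1$. Both properties survive multiplication by $\chi_L(z)$, an operation bounded in $\|\cdot\|_L$ uniformly in $L$, by (2.2).

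We have $\int|1+\mathrm ia/r|^{-2}da=\pi r$. On a level $j\le m$ the first factor of (4.3) has norm at most $Cr^{-s}$, so that level has energy at most $Cr^{j-2s}$. On the level $m+1+l$, $0\le l\le p$, the first factor is a polynomial of degree $l$, and its product with $\chi_L$ has norm at most $CL^{-s}(L/r)^l$. Consequently

$$\mathcal E_L(\chi_Lu^r)\le C\big(r^{m-2s}+r^{m+1}L^{2p-2s}\big). \tag{4.4}$$

If $s$ is not an integer and $m<2s$, the choice $r^{2s+1}=L^{2s-2p}$ gives
$$M_k(L)\ge cL^{(2s-m)(2s-2p)/(2s+1)}.$$
This proves c) and completes d).

Now let $m=2s$, and put $v=n^{-1}\sum_{t=1}^nu^{2^t}$, where $2^n\le L$. We have
$$\int(1+\mathrm ia/r)^{-1}(1-\mathrm ia/r')^{-1}da=\frac{2\pi rr'}{r+r'} .$$
On each level $j\le m$, the inner product of the terms with $r=2^t$ and $r'=2^{t'}$ is therefore at most $C(rr')^{-s}\min(r,r')^j\le C2^{-s|t-t'|}$ in modulus. So these levels of $\chi_Lv$ contribute at most $C/n$ to $\mathcal E_L$.

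If $s=p+\frac12$, the higher levels contribute at most $C2^{n(m+1)}/L$. Taking $n$ to be a small multiple of $\log L$ completes b).

If $s$ is an integer, fix $n$ and replace $\chi_L$ by the function $\chi'$ of Lemma (3.1), with $\rho=2^n$. By convexity the levels $j\le m$ contribute at most $C/n$ to $\mathcal E$, while the higher levels can be made arbitrarily small. Thus $M_{k^*-1}=\infty$. Since $M_k$ is nonincreasing in $k$, a) follows. □

## 5. State estimation in higher dimensions

Now let $d\ge2$ and $k=D+1$. Put $q=\dim\mathcal P_{p-1}$ (zero if $p=0$) and $m=D-q$. Then
$$k=m+q+1,\qquad m=\binom{p+d-1}{d-1}\ge p+1 .$$
Fix $\alpha\in(s-p,1)$ and put $\delta=(1-\alpha)/6$. Let $\tau g$ be the homogeneous part of degree $p$ of $Tg$. For a polynomial $Q$, let $|Q|$ be the largest modulus of its coefficients.

We first show that $\tau\phi_A$ is negligible on levels $m$ and above, by adjoining ever more distant points. The polynomials that remain have only $q$ coefficients, which leaves room to apply Lemma (2.8). The first step needs an interpolation estimate for points at very different scales.

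**(5.1) LEMMA.** *Let $1\le r_1\le\dots\le r_D\le r$. Let $x_1,\dots,x_D$ be independent, with $x_i$ uniform on the ball of radius $r_i$, and put $S=\{x_1,\dots,x_q\}$. There is a random variable $K\ge1$, with $\mathbb P\{K>u\}\le Cu^{-c}$ uniformly in the radii, for which the following hold.*

*a) If $g\in H$ vanishes on $S$, then $|g(0)|\le Kr^p(|\tau g|+r^\alpha[g])$. This assertion involves only the points of $S$.*

*b) If $Q$ is homogeneous of degree $p$, and $g_i\in H$ vanishes on $S\cup x_i$ for $q<i\le D$, then*
$$|Q|\le K\max_{q<i\le D}\big(|Q-\tau g_i|+r^\alpha[g_i]\big).$$

PROOF. Let $n$ be $q$ or $D$. Let $V$ be the determinant of the first $n$ monomials, of degrees $d_1\le\dots\le d_n$, at $x_1,\dots,x_n$. By the rearrangement inequality, $\prod_ir_i^{d_{\pi(i)}}\le W=\prod_ir_i^{d_i}$ for every permutation $\pi$. Hence the cofactor belonging to $x_i$ and a monomial of degree $j$ is at most $CWr_i^{-j}$.

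As a polynomial in the variables $x_i/r_i$, the ratio $V/W$ has a coefficient equal to one. By (2.9) and Cramer's rule, there is $K_0\ge1$ with a tail of the stated form such that, for both values of $n$ and every combination $P$ of the first $n$ monomials,

$$\text{each coefficient of }P\text{ of degree }j\text{ has modulus at most }K_0\max_{i\le n}|P(x_i)|\,r_i^{-j}. \tag{5.2}$$

For a), apply (5.2) with $n=q$ and $j=0$ to $Tg-\tau g$, and use Lemma (2.7).

For b), let $\eta$ be the maximum on the right and put $P_i=Tg_i+Q-\tau g_i$. Each $P_i$ has $Q$ as its part of degree $p$. By Lemma (2.7), $|P_i(x_l)|\le C\eta r_l^p$ when $l\le q$ or $l=i$.

The difference $P_i-P_D$ has degree less than $p$. By (5.2) with $n=q$, its coefficients of degree $j$ are at most $CK_0\eta r_q^{p-j}$. Since $r_i\ge r_q$, it follows that $|P_D(x_i)|\le CK_0\eta r_i^p$. This bound now holds for every $i\le D$, so (5.2) with $n=D$ and $j=p$ gives $|Q|\le CK_0^2\eta$. □

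**(5.3) PROPOSITION.** *Let $\phi$ be a $k$-family with $\mathcal E(\phi)\le1$, and let $\ell\ge2$. Let $X$ consist of $2k$ independent points, each uniform on the ball of radius $\ell$ or $2\ell$. With probability at least $1-C\ell^{-c}$,*
$$|\tau\phi_A|+\ell^\alpha[\phi_A]\le C\ell^{-p-2\delta}\qquad\text{for all }A\subset X\text{ with }m\le|A|\le k.$$

PROOF. Put $\rho_0=2\ell$ and $\rho_{n+1}=\rho_n^{1+\delta}$. Call $X$ generation $0$. For $n\ge1$, let generation $n$ consist of $D$ new independent points, uniform on the ball of radius $\rho_n$. Almost surely (2.3) holds for all sets formed from these points.

Let $\mathcal A_n$ be the class of sets $A$, $m\le|A|\le k$, that are drawn from generations $0,\dots,n$ and contain a point of generation $n$. Define
$$t_n=\max_{A\in\mathcal A_n}|\tau\phi_A|,\qquad \varepsilon_n=\max_{A\in\mathcal A_n}[\phi_A].$$
Let $t_n'$ be the first maximum restricted to $|A|<k$. Let $K_n$ be the largest constant of Lemma (5.1) over all sets of $D$ points from generations $0,\dots,n+1$, ordered by the radii of their balls.

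Suppose $A\in\mathcal A_n$ has $k$ points. Set aside one point of generation $n$, and call the others $x_1,\dots,x_D$. The function
$$g_i=(-1)^{q+1}\Delta_{S\cup x_i}\phi_{A\setminus(S\cup x_i)}$$
vanishes on $S\cup x_i$. The set $A\setminus(S\cup x_i)$ has $m$ points, including the one set aside. So $g_i$ equals $\phi_A$ plus a signed sum of terms $\phi_{A'}$ with $A'\in\mathcal A_n$ and $|A'|<k$. Lemma (5.1b), with $Q=\tau\phi_A$, gives
$$t_n\le CK_n(t_n'+\rho_n^\alpha\varepsilon_n).$$

Suppose next that $A\in\mathcal A_n$ has fewer than $k$ points. Choose an $m$-point set $B\subset A$ containing a point of generation $n$. Then $\phi_A$ is a signed sum of the functions $\Delta_J\phi_B$ with $J\subset A\setminus B$, and $|J|\le q$.

Complete such a $J$ to a set of $D$ points using generation $n+1$, so that $S\supset J$. The function $g_i=\Delta_{S\cup x_i}\phi_B$ is defined because $m+q+1=k$. It equals $\Delta_J\phi_B$ plus a signed sum of terms indexed by $\mathcal A_{n+1}$. Lemma (5.1b), with $Q=\tau\Delta_J\phi_B$, gives
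$$t_n'\le CK_n\big(t_{n+1}+\rho_{n+1}^\alpha(\varepsilon_n+\varepsilon_{n+1})\big).$$
Combining the two bounds, with $\Gamma_n=CK_n^2$, we have

$$t_n\le\Gamma_n\big(t_{n+1}+\rho_{n+1}^\alpha(\varepsilon_n+\varepsilon_{n+1})\big). \tag{5.4}$$

Each set in $\mathcal A_n$ has joint density at most $C\rho_n^{-d}\ell^{-(m-1)d}$. Counting sets, we find
$$\mathbb E\varepsilon_n^2\le C(n+1)^k\rho_n^{-d}\ell^{-(m-1)d},\qquad \mathbb Et_n^2\le C(n+1)^k\rho_n^{-d}\mathcal E_1(\phi),$$
and $\mathbb P\{\Gamma_n>u\}\le C(n+1)^ku^{-c}$. Also $\rho_n\ge\rho_0^{1+n\delta}$. Hence $\rho_n^{2\delta}t_n\to0$ almost surely, and outside an event of probability $C\ell^{-c}$,
$$\Gamma_n\le\rho_n^{\delta^2},\qquad\varepsilon_n\le\rho_n^{\delta-d/2}\ell^{-(m-1)d/2}\qquad\text{for all }n\ge0.$$

These inequalities give $\prod_{i\le n}\Gamma_i\le\rho_n^{\delta(1+\delta)}\le\rho_n^{2\delta}$. Moreover $\rho_{n+1}^\alpha\le\rho_n^{\alpha+\delta}$. Iterating (5.4) therefore yields
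$$t_0\le2\ell^{-(m-1)d/2}\sum_{n\ge0}\rho_n^{\alpha+4\delta-d/2}\le C\ell^{1-2\delta-md/2}.$$
The series converges because $\alpha+4\delta=1-2\delta<d/2$. The quantity $\ell^\alpha\varepsilon_0$ obeys the same bound. Since $md/2\ge p+1$, the proposition follows. □

**(5.5) THEOREM.** *Assume (1.1) with $d\ge2$, and let $D=\binom{\lfloor s\rfloor+d}{d}$. As $\nu\to\infty$, $e_k(\nu)\asymp\nu^{-2s/d}$ if $k\ge D+1$. If $k\le D$, then $\nu^{2s/d}e_k(\nu)\to\infty$, at least as fast as a power of $\nu$ when $s$ is not an integer.*

PROOF. The second assertion is Proposition (3.2). For the first, we bound $|\phi_\emptyset(0)|$ for a $(D+1)$-family with $\mathcal E(\phi)\le1$.

For $t\ge1$ let $X_t$ consist of $k$ independent uniform points in the ball of radius $2^t$. Apply Proposition (5.3) to $X_t\cup X_{t+1}$. Outside an event of probability $C2^{-ct}$ its conclusion holds, and the constants of Lemma (5.1a) for all $q$-point subsets are at most $2^{\delta t}$. Applying that lemma to $\Delta_A\phi_B$ with $|A|=q$ and $|B|=m$, and then Lemma (2.8), we obtain
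$$|\Pi(X_t)-\Pi(X_{t+1})|\le C2^{-\delta t}.$$

Choose $t_*$, independent of $\phi$, so that the exceptional events with $t\ge t_*$ have total probability less than $\frac14$. Since $\mathbb E\,\Pi(X_t)^2\le C2^{-td}\mathcal E_1(\phi)$, we have $\Pi(X_t)\to0$ almost surely. Thus $|\Pi(X_{t_*})|\le C$ off the exceptional events.

Put $X=X_{t_*}\cup X_{t_*+1}$. With probability at least $\frac12$, all the norms $[\phi_A]$ and all the constants of Lemma (5.1) for subsets of $X$ are at most $C$. Fix an outcome for which this holds and no exceptional event occurs.

Then $|\tau\phi_B|\le C$ for $B\subset X$ with $m\le|B|\le k$. The same follows for $|B|<m$ by downward induction: choose $D$ points of $X\setminus B$ and use Lemma (5.1b) with $Q=\tau\phi_B$ and $g_i=\Delta_{S\cup x_i}\phi_B$. Lemmas (5.1a) and (2.8) now give $|\phi_\emptyset(0)-\Pi(X_{t_*})|\le C$. Hence $|\phi_\emptyset(0)|\le C$, and $M_{D+1}<\infty$. □

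The proof gives no formula for the weights, but for $s<\min(1,d/2)$ there is a simple one. Let $w_j$ be the uniform density on the ball of radius $r_j=2^j\nu^{-1/d}$, choose $n$ with $r_n\asymp1$, and put
$$\hat Y=\frac1\nu\sum_{a\in N}w_n(a)Y(a)+\frac1{\nu^2}\sum_{j=0}^{n-1}\ \sum_{a,b\in N}w_j(a)w_{j+1}(b)\big(Y(a)-Y(b)\big).$$
Given $Y$, the mean of $\hat Y$ telescopes to $\int w_0Y$, whose mean squared distance from $Y(0)$ is $O(r_0^{2s})$. The expected conditional variance is $O(1/\nu)$ for the first term and $O(r_j^{2s-d}/\nu)$ for the $j$th pair sum. Adding standard deviations gives mean squared error $O(\nu^{-2s/d})$.

## 6. Efficiency

For the Matérn density, bounded order also recovers the constant in the kriging error to any desired accuracy.

**(6.1) THEOREM.** *Let $d\ge1$ and $f(\xi)=(1+|\xi|^2)^{-\sigma}$. For each $k\ge k^*$ the ratio $e_k(\nu)/e_\infty(\nu)$ has a finite limit as $\nu\to\infty$, and this limit tends to one as $k\to\infty$.*

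PROOF. Let $N$ have unit intensity and put $V_N=\{g\in H:g|_N=0\}$. Then $\kappa_L$ increases to $\kappa=\sup\{g(0)^2:g\in V_N,\ [g]\le1\}$. By Proposition (2.5) the ratio tends to $M_k/\mathbb E\kappa\ge1$. We must show that $\lim_kM_k\le\mathbb E\kappa$.

Let $\dot H$ be the completion of $H$ under $[\cdot]$, and let $Z=L^2(\mathbb P;\dot H)$. By Lemma (2.7), elements of $\dot H$ are continuous functions modulo $\mathcal P_p$. For a $(D+1)$-tuple $A$, let $\lambda_A(g)$ be the determinant of the values at $A$ of the $D$ monomials and of $g$. These functionals are bounded on $\dot H$, locally uniformly in $A$, and they separate its elements.

Choose $k$-families with $\mathcal E(\phi^k)=1$ and $\phi^k_\emptyset(0)^2\ge M_k-1/k$. Let $\Phi^k$ have these kernels, and none of higher level. Along a subsequence, $\Phi^k$ converges weakly in $Z$ to some $\Phi$ with $\|\Phi\|_Z\le1$.

Let $w$ be the indicator of a rational box in $(\mathbb R^d)^{D+1}$, and let $G$ be a polynomial in the counts of $N$ in finitely many bounded sets. The sum $G\sum_Aw(A)\lambda_A(Y)$, over tuples from $N$, is an estimator of finite order. It is therefore orthogonal to $\Phi^k$ for large $k$, and in the limit
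$$\mathbb E\Big(G\sum_Aw(A)\lambda_A(\Phi)\Big)=0.$$
The inner sum belongs to $L^{3/2}(\mathbb P)$. The variables $G$ are dense in $L^3(\mathbb P)$, since Poisson counts have exponential moments. So almost surely $\lambda_A(\Phi)=0$ for all tuples from $N$, and $\Phi$ has a representative $g$ vanishing on $N$.

We claim that $g\chi_n\in H$ and $[g\chi_n]\le C[g]$ for large $n$. By scaling it suffices to prove $\|g'\chi\|_1\le C[g']$ for $g'=g(n\,\cdot)$. As in Lemma (2.7), split $g'$ into its part with frequencies $|\xi|>1$, a Taylor remainder with frequencies $|\xi|\le1$, and a polynomial in $\mathcal P_p$. The first part has $\|\cdot\|_1$-norm at most $C[g']$. Each derivative of the second is $O([g'])$ on the support of $\chi$. Finally, $g'$ vanishes on $N/n$, which for large $n$ contains points arbitrarily near a fixed interpolation set for $\mathcal P_p$ in the unit ball. So the polynomial also has coefficients at most $C[g']$, which proves the claim.

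Since $\lambda_A(g\chi_n)\to\lambda_A(g)$ for every $A$, we have $g\chi_n\to g$ weakly in $\dot H$. Thus $\Phi$ lies almost surely in the closure of $V_N$. Let $\Psi_n$ minimize $[\psi-\Phi]^2+\|\psi\|_1^2/n$ over $\psi\in V_N$. Comparison with $\psi=0$ shows that $\Psi_n\in L^2(\mathbb P;H)$, and dominated convergence gives $\Psi_n\to\Phi$ in $Z$.

Consider the subspace of those $\Psi\in L^2(\mathbb P;H)$ that are orthogonal to all estimators of order $k^*$. On it, $(\mathbb E\Psi(0))^2\le M_{k^*}\|\Psi\|_Z^2$, and $M_{k^*}<\infty$ by Theorems (4.1) and (5.5). So $\Psi\mapsto\mathbb E\Psi(0)$ extends from this subspace to a bounded functional $\Lambda$ on $Z$. The subspace contains every $\Psi_n$, and every $\Phi^k$ with $k\ge k^*$. Since $|\Psi_n(0)|\le\kappa^{1/2}[\Psi_n]$, we conclude that
$$\lim_kM_k=\Lambda(\Phi)^2=\lim_n\big(\mathbb E\Psi_n(0)\big)^2\le\mathbb E\kappa\,\|\Phi\|_Z^2\le\mathbb E\kappa .\qquad\square$$
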